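# Sharp Limits on the Precision of Timing Abstractions of Perturbed LTI Systems with a Tightly Tuned $\mathcal L_2$-based Event-Triggering Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timing abstraction of an event-triggered loop assigns to each region of the state space an interval that contains the next inter-sample time. We study how short these intervals can be for perturbed LTI systems with the $\mathcal L_2$-based mechanism of Wang and Lemmon. We assume that the state is observable through the feedback gain, and that the tuning parameter $\beta$ is close to $1$, where how close depends on the plant. Consider any such loop with $n$ states and $m<n$ inputs, any positive disturbance bound, and any choice of regions. Some interval has length at least $(1.3254\ldots-o(1))\,n/(m\Lambda)$ as $n/m\to\infty$, where $\Lambda$ is the largest modulus of an open- or closed-loop pole. Some interval has endpoint ratio at least $\kappa_d-o(1)$ as $\beta\to1$, where $d=\lfloor (n-1)/m\rfloor$ and $\kappa_d\sim16d^2/(3\pi^2)$ is explicit. Examples with small disturbances show that both constants are best possible. For the planar example of Kolarijani, Mazo and Keviczky, who reported a precision of $6.1$, we prove that the best precision lies between $1.1$ and $2.2$.

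## I. Introduction

Control loops that share a wireless channel must take turns in using it. Event-triggered control (ETC) [1] lowers the demand of each loop by transmitting only when a *triggering mechanism* (TM) fires. The scheduler then no longer knows when a loop will transmit, and has to reserve a window for it. The length of that window determines how much of the saved bandwidth other loops can use.

*Timing abstractions* supply such windows. Using the conic partitions of [2], Kolarijani and Mazo [3] modeled the traffic of an LTI loop by a timed safety automaton with one location and one time interval per cone. Kolarijani, Mazo and Keviczky [4] treated perturbed systems under the $\mathcal L_2$-based TM of Wang and Lemmon [5]. Their example has the large precision value $\varepsilon=6.1$. They suggested that disturbances which postpone events may be responsible, and left the matter for further study. Later work covers periodic ETC [6], nonlinear systems [7] and software tools [8].

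Less is known about what no abstraction can achieve. Delimpaltadakis and Gleizer [9] bound the accuracy of abstractions of a given size. The closest work on obstacles that are independent of size concerns the inter-sample time itself. Rajan and Tallapragada [10] observed that it can be a discontinuous function of the state for planar systems, and Gleizer and Mazo [11] give a sufficient condition for it to be smooth. It is also known that output-based TMs, or arbitrarily small disturbances, can destroy the minimum inter-event time [12], [13]. These works do not give a lower bound on the window that holds for every plant of a given dimension.

In this study we prove such bounds for the model of [4], with optimal constants. The TM has a parameter $\beta\in(0,1)$ and guarantees the $\mathcal L_2$ gain $\gamma/\beta$, against $\gamma$ for continuous feedback. We call it *tightly tuned* when $\beta$ exceeds a plant-dependent value $\beta_0<1$. Under tight tuning and observability, every loop with $n>2m$ has states at which an arbitrarily small disturbance decides between an early and a late event. Theorem 1 finds the smallest possible worst-case ratio of the two times. Theorem 2 finds the smallest possible worst-case difference, asymptotically in $n/m$. The lower bounds apply to every partition, finite or not. They also hold for every $\beta$ if all poles of the plant are unstable, the disturbance is matched and the actuator is weak enough (Corollary 1).

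The constant in Theorem 2 comes from the zeros of entire functions of exponential type. Eremenko and Yuditskii [14] found it in that setting, and our Lemma 7 is a finite version of their upper estimate. Other borrowed tools are credited where they appear.

## II. Preliminaries

We write $|x|$ for the Euclidean norm, $|x|_M^2=x^TMx$, and $D=d/dt$. The characteristic polynomial of $A$ is $\chi_A$. Let $\theta>0$ solve $\theta\tanh\theta=1$, and put
$$b=\cosh\theta=1.8101\ldots,\qquad L=\frac{\theta}{b}=\frac1{\sinh\theta}=0.66274\ldots$$
The number $L$ is the Laplace limit, and $1/L$ is the constant of [14]. Note that $e^\theta>3$. Three known results are needed in Section III-C.

**Lemma 1** (Schwarz [15]). If $F$ is holomorphic in the unit disc, $|F|\le1$, and $\alpha_1,\dots,\alpha_n$ are among its zeros, counted with multiplicity, then $|F(\zeta)|\le\prod_j|\zeta-\alpha_j|/|1-\bar\alpha_j\zeta|$.

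**Lemma 2** (Paley–Wiener [15, Thm. 19.3]). If $f$ is entire, $|f(z)|\le Ce^{H|z|}$, and $\int_{\mathbb R}|f(is)|^2ds<\infty$, then $f(z)=\int_{-H}^H\psi(t)e^{zt}dt$ with $2\pi\int|\psi|^2=\int_{\mathbb R}|f(is)|^2ds$.

**Proposition 1** (Bessel functions [16, §§10.14, 10.25, 10.41]). For integers $l\ge1$, the function $I_l(w)=\sum_{j\ge0}(w/2)^{l+2j}/(j!\,(l+j)!)$ satisfies $|I_l(w)|\le e^{|w|}$, and $|I_l(is)|\le1$ for real $s$. As $l\to\infty$, uniformly in $s>0$,
$$I_l(ls)\sim\frac{e^{l\phi(s)}}{\sqrt{2\pi l}\,(1+s^2)^{1/4}},\qquad \phi(s)=\sqrt{1+s^2}+\ln\frac{s}{1+\sqrt{1+s^2}} .$$

Since $\phi(L)=0$ and $\phi'>1$, it follows that $I_l(Ll+\ln l)\ge1$ for all large $l$.

### A. $\mathcal L_2$-Based ETC System

Between two samples the system is
$$\dot\xi=A\xi+Bu+E\omega,\qquad \xi(0)=x\ne0,\qquad u=-Kx,\tag{1}$$
with $\xi\in\mathbb R^n$ and $u\in\mathbb R^m$. A measurable disturbance is *admissible* if $|\omega(t)|^2\le W|x|^2$ for all $t$. The gain is $K=B^TP$, where $P\succ0$ solves
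$$PA+A^TP-PBB^TP+I+\gamma^{-2}PEE^TP=0.\tag{2}$$
This is the equation of [5]. The term $I$ is not printed in [4], but the gain in the example there is the one given by (2). By (2), the matrix $A_c=A-BK$ is Hurwitz.

**Definition 1.** A *design* is a tuple $(A,B,E,\gamma,P)$ as above with $E\ne0$ and $(A,K)$ observable. Its *pole radius* $\Lambda$ is the largest modulus of an eigenvalue of $A$ or $A_c$.

An unobservable eigenvalue of $A$ is also an eigenvalue of $A_c$. Hence observability is automatic when $A$ has no eigenvalue in the open left half-plane.

Let $e=\xi-x$ and $\eta=1-\beta^2$. The TM is
$$\tau(x,\omega)=\inf\{t>0:\ |e(t)|_M\ge|x|_N\},\qquad M=\eta I+K^TK,\quad N=\tfrac\eta2I+K^TK.\tag{3}$$
Before it fires, $V=\xi^TP\xi$ satisfies
$$\dot V\le-|\xi|^2+|Ke|^2-|Kx|^2+\gamma^2|\omega|^2\le-\beta^2|\xi|^2+\gamma^2|\omega|^2,$$
by (2) and $|x|^2\le2|\xi|^2+2|e|^2$. During that time $|\xi|_M\ge|x|_M-|x|_N>0$. Consequently $0<\tau(x,0)<\infty$.

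We call the solution with $\omega=0$ *nominal*, denote its error by $e_x$, and put
$$y_x(t)=Ke_x(t)=K\xi(t)+u .$$
This function is linear in $x$ and vanishes at $t=0$. By observability and time invariance, for each $t_0>0$ there is a constant $C$ such that every nominal solution satisfies
$$\max_J|\xi|\le C\big(|u|+\max_J|y_x|\big)\tag{4}$$
on every interval $J$ of length $t_0$.

### B. Timing Abstractions

**Definition 2.** A *timing abstraction* is a family of regions $\mathcal R_s$ covering $\mathbb R^n\setminus\{0\}$, with intervals $[\underline\tau_s,\bar\tau_s]\subset[0,\infty]$ that contain $\tau(x,\omega)$ for all nonzero $x\in\mathcal R_s$ and all admissible $\omega$. Its *precision* and *relative precision* are
$$\varepsilon=\sup_s(\bar\tau_s-\underline\tau_s),\qquad \rho=\sup_s\ \bar\tau_s/\underline\tau_s .$$
It is *finite conic* if its regions are finitely many polyhedral cones.

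In the timed safety automaton of [4], the regions are the locations and the intervals are the guards. The edges play no role in the precision. In [4], precision is the largest Hausdorff distance between an inter-sample time and the interval of its region. That quantity is at most $\varepsilon$, and at least the difference of any two inter-sample times of one region. Our lower bounds exhibit such differences, so all results hold under either convention.

### C. Problem Statement

**Problem 1.** Determine how small $\Lambda\varepsilon$ and $\rho$ can be for a tightly tuned loop with $n$ states and $m$ inputs, when the design, the regions and the bound $W>0$ are chosen freely.

The factor $\Lambda$ removes the unit of time. Indeed, replacing $(A,B,E,P)$ by $(A/\Lambda,B/\Lambda,E/\Lambda,\Lambda P)$ preserves (2) and $K$, and multiplies all inter-sample times by $\Lambda$.

## III. Precision Limits of Event-Triggered LTI Systems

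We proceed in four steps: 1) general tools for lower and upper bounds, 2) the relative precision, 3) the precision, and 4) the case of a fixed $\beta$.

### A. Ambiguous States

Both lower bounds come from trajectories that touch the triggering surface early and then retreat from it for a long time. The next lemma detects them from $y_x$ alone. It concerns (1) and (3) for an arbitrary triple $(A,B,K)$.

**Lemma 3.** Let $0<t_1<T$. Suppose that a continuous path $x_s$, $s\in[0,1]$, satisfies

1. $|y_{x_s}(t)|<|Kx_s|$ for all $s\in[0,1]$ and $t\in[t_1,T]$;
2. $|y_{x_0}(t)|<|Kx_0|$ for all $t\in[0,t_1]$;
3. $|y_{x_1}(t)|>|Kx_1|$ for some $t\in[0,t_1]$.

Then there is $\eta_0>0$ with the following property. For all $\eta\in(0,\eta_0)$, $E\neq0$ and $W>0$, there are a state $x$ and an admissible $\omega$ with
$$\tau(x,\omega)\le t_1,\qquad\tau(x,0)>T.$$
Hence every timing abstraction has $\varepsilon\ge T-t_1$ and $\rho\ge T/t_1$. One $\eta_0$ works for all triples in a neighborhood of $(A,B,K)$.

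*Proof.* The conditions are strict inequalities on compact sets. For small $\eta$ and nearby triples, they therefore remain true with $|e_{x_s}(t)|_M$ and $|x_s|_N$ in place of $|y_{x_s}(t)|$ and $|Kx_s|$. Let $s_*>0$ be the smallest $s$ for which $|e_{x_s}(t_*)|_M=|x_s|_N$ at some $t_*\in(0,t_1]$. Then $\tau(x_s,0)>T$ for all $s<s_*$.

Since $E\ne0$, a short pulse $\omega$ just before $t_*$, with $|\omega|^2\le W|x_{s_*}|^2/2$, changes $\xi(t_*)$ by a vector $\Omega\neq0$. By the parallelogram identity, $|e_{x_{s_*}}(t_*)\pm\Omega|_M>|x_{s_*}|_N$ for one choice of sign. For $s$ slightly below $s_*$, this inequality persists and $\pm\omega$ is admissible. Take $x=x_s$. ∎

Conversely, the delay between touching and crossing is the only obstacle. Put $\tau^+(x)=\inf\{t>0:|e_x(t)|_M>|x|_N\}$.

**Lemma 4.** Fix a design and $\beta$. Suppose that $\tau^+(x)\le\kappa'\tau(x,0)$ for all $x\ne0$, and let $\kappa>\kappa'$. Then, for all sufficiently small $W>0$, some finite conic abstraction has $\rho\le\kappa$.

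*Proof.* See Appendix. ∎

Our extremal designs are built with the parametric Lyapunov equation of [17].

**Lemma 5.** Let $a,\gamma>0$. Let $\chi_1,\dots,\chi_m$ be nonconstant real monic polynomials with all roots in the closed right half-plane. There is a design with $m$ inputs and this $\gamma$ such that $\chi_A=\prod_i\chi_i$ and $A_c=-A^T-2aI$. In this design, the components of every $y=y_x$ satisfy
$$\chi_i(D)\,y_i=|\chi_i(-2a)|\,u_i .\tag{5}$$

*Proof.* See Appendix. ∎

### B. Relative Precision

For $d\ge1$, put $c_d=\cos\frac{\pi}{2d}$ and
$$\kappa_d=\frac{1+\cos\frac\pi{2d}}{\cos\frac\pi{2d}-\cos\frac\pi d}.$$
Thus $\kappa_1=1$, $\kappa_2=1+\sqrt2$, $\kappa_3=5.09\ldots$, and $\kappa_d\sim16d^2/(3\pi^2)$.

Let $C_d$ be the Chebyshev polynomial of degree $d$, and define
$$p(\sigma)=(-1)^{d-1}C_d\big((1+c_d)\sigma-c_d\big),\qquad \sigma_j=\frac{c_d-\cos(j\pi/d)}{1+c_d},\quad j=1,\dots,d.$$
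Then $p(0)=0$, $p(\sigma_j)=(-1)^{j-1}$, and $|p|<1$ elsewhere on $[0,1]$. Moreover, $\sigma_1=1/\kappa_d$ and $\sigma_d=1$. The next lemma is a variant of the classical Chebyshev–Markov alternation argument.

**Lemma 6.** Let $Y$ be a real function with $Y^{(d+1)}=\lambda Y^{(d)}$ for some $\lambda\ge0$. If $Y(0)=0$ and $|Y|\le1$ on $[0,1]$, then $|Y|<1$ on $[0,1/\kappa_d)$.

*Proof.* See Appendix. ∎

**Theorem 1 (Optimal Relative Precision).** Let $n>m\ge1$ and $d=\lfloor(n-1)/m\rfloor$.

(a) For every design with $n$ states and $m$ inputs, and every $\kappa<\kappa_d$, there is $\beta_0<1$ with the following property. For all $\beta\in(\beta_0,1)$ and all $W>0$, every timing abstraction has $\rho\ge\kappa$.

(b) For every $\kappa>\kappa_d$ and $\gamma>0$, there are a design with $n$ states and $m$ inputs and a number $\beta_0<1$ with the following property. For each $\beta\in(\beta_0,1)$ and all sufficiently small $W>0$, some finite conic abstraction has $\rho\le\kappa$.

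*Proof.* See Appendix. ∎

In particular, the optimal constant exceeds $1$ exactly when $n>2m$. In that range, the proof of (a) also gives a positive lower bound on $\varepsilon$ that is independent of $W$ and of $\beta\in(\beta_0,1)$.

### C. Absolute Precision

Theorem 1(a) uses short time intervals, on which $y_x$ is nearly a polynomial. For a sharp bound on $\varepsilon$ we need the longest interval on which $y_x$ can be shaped, wherever the poles lie. By duality, this is a question about zeros of entire functions. Put $\nu=n/m$.

**Lemma 7.** Let $\chi$ be monic of degree $n$, with all roots in the closed unit disc. Suppose that $f$ and $f/\chi$ are entire, and that $|f(z)|\le e^{H|\operatorname{Re}z|}$ for all $z$, where $0\le H\le n$. Then
$$|(f/\chi)(z)|\le\exp\big(b(H-Ln)+n|z|\big)\qquad\text{for }|z|\le1 .$$

**Lemma 8.** Let $(A,K)$ be observable, and let all eigenvalues of $A$ and $A_c$ lie in the closed unit disc. Let $0<T\le2\nu$ and $\Delta=\exp(b(T/2-L\nu))$.

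(i) There is a real solution of $\dot\xi=A\xi+Bu$, with constant $u$ and $|u|=1$, such that $|K\xi+u|\le\Delta$ on $[0,T]$.

(ii) If $|z_0|\le1$ and $\operatorname{Re}z_0\le0$, there are a unit vector $v\in\mathbb C^m$ and $\xi_0\in\mathbb C^n$ such that $|e^{z_0t}v-Ke^{At}\xi_0|\le\Delta e^{2\nu|z_0|}$ on $[0,T]$.

These solutions need not satisfy the sampling constraint $u=-K\xi(0)$. Kalman's return difference inequality [18], taken at zero frequency, restores it at a controlled cost.

**Lemma 9.** Let $K=B^TP$ with $P$ symmetric and $PA+A^TP\preceq K^TK$, and let $A_c$ be invertible. Let $\dot\xi=A\xi+Bu$ with constant $u$, and put $g=K\xi+u$. Then some $x\in\mathbb R^n$ satisfies $y_x=g-g(0)$ and $|Kx+u|\le|g(0)|$.

*Proofs.* See Appendix. ∎

**Theorem 2 (Optimal Precision).**

(a) For every design with $n$ states and $m$ inputs there is $\beta_0<1$ such that, for all $\beta\in(\beta_0,1)$ and all $W>0$, every timing abstraction has
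$$\Lambda\varepsilon\ \ge\ 2L\nu-8\sqrt\nu-6 .\tag{6}$$

(b) There are absolute constants $\nu_0$ and $C$ such that the following holds. For all $n,m$ with $\nu\ge\nu_0$ and all $\gamma>0$, there are a design with $n$ states and $m$ inputs and a number $\beta_0<1$ such that, for each $\beta\in(\beta_0,1)$ and all sufficiently small $W>0$, an abstraction with a single region has
$$\Lambda\varepsilon\ \le\ 2L\nu+C\ln\nu .$$

*Proof.* See Appendix. ∎

The bound (6) is positive only for $\nu>45$, whereas Theorem 1 applies in every dimension $n>m$. For the designs in (b), under the conditions stated there, no refinement improves on a one-location automaton by more than a factor $1+O(\nu^{-1/2})$.

### D. Fixed Tuning Parameter

The lower bounds need $K^TK$ to dominate the terms of (3) that contain $\eta$. This also happens when the gain is large.

**Corollary 1.** Let all eigenvalues of $A$ have positive real part, and let $(A,B_0)$ be controllable with $n>m$. Let $\gamma>1$ and $\kappa<\kappa_d$, with $d$ as in Theorem 1. For all sufficiently small $\alpha>0$, the design with $B=E=\alpha B_0$ has the following property. For every $\beta\in(0,1)$ and $W>0$, every timing abstraction satisfies $\rho\ge\kappa$ and (6).

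*Proof.* See Appendix. ∎

**Remark 1.** For $n>2m$, the value $\beta_0$ in Theorem 1(a) cannot be chosen independently of the design. Fix $\beta$. For $A=-I$ and $B=0$, every nominal trajectory crosses the triggering surface transversally, at the time when $1-e^{-t}=1/\sqrt2$. Transversality persists when $A$ is diagonal with distinct entries near $-1$, and $B=E$ is a small multiple of the all-ones matrix. Such a loop is a design with $\tau^+(x)=\tau(x,0)$ for all $x\neq0$. By Lemma 4, $\rho$ can then be made arbitrarily close to $1$ by taking $W$ small.

## IV. Numerical Example

The same ambiguity occurs in the example of [4], although it is planar and $\beta$ is far from $1$. We use its data as printed:
$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=E=\begin{bmatrix}0\\1\end{bmatrix},\quad K=[\,0.2361\ \ 6.2367\,],\quad\beta=0.25,\quad W=0.001 .$$

**Proposition 2.** For this loop, every timing abstraction has $\varepsilon>1.1$ and $\rho>2.5$. A single region with the interval $[0,2.2]$ is a timing abstraction.

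*Proof.* The matrix $A$ has eigenvalues $1$ and $2$, with eigenvectors $(1,1)$ and $(1,2)$.

*Lower bound.* Take $x=(1,-0.545)$. Then $10.61<|x|_N^2<10.62$, and every constant $\omega$ with $|\omega|\le0.036$ is admissible. Put $z=e^t-1$ and $q=0.0729015+\omega$. Then
$$e(t)=\big(-0.545z+\tfrac12qz^2,\ \ (q-0.545)z+qz^2\big).$$
For $q=0.037$, we have $|e|_M^2>10.67$ at $z=1.045$. Hence $\tau<\ln2.045<0.716$.

For $q=0.105$, with coefficients rounded to six decimals,
$$|e|_M^2=8.713070\,z^2-3.974048\,z^3+0.458141\,z^4 .$$
Its only local maximum is at $z=2.217\ldots$, with value $10.589\ldots$. Its value at $z=5.15$ is below $10.56$. Hence $\tau>\ln6.15>1.816$. Both inter-sample times belong to the same state, which proves the first claim.

*Upper bound.* Suppose that $\tau(x,\omega)>\ln9$ for some $x\ne0$ and admissible $\omega$. Put $R=|x|_N$, $\bar\omega=\sqrt W|x|$ and $y=Ke$. Then $|y|\le R$ on $[0,\ln 9]$.

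Write $x=a_1f_1+a_2f_2$ with $f_j=A_c^{-1}(1,j)=(-(3.2367+j)/2.2361,\ 1)$. These vectors satisfy $|f_j|<2.55$ and $|f_j|_N<6$. With $k_1=6.4728$ and $k_2=12.7095$,
$$y(\ln r)=k_1(r-1)a_1+\tfrac12k_2(r^2-1)a_2+\int J_r\,\omega,$$
where $J_r(s)=k_2r^2e^{-2s}-k_1re^{-s}>0$ on $[0,\ln r]$ and $J_r=0$ elsewhere.

The combination $y(\ln4)/15-y(\ln9)/80$ equals $k_1a_1/10+\int J\omega$, with $J=J_4/15-J_9/80$. On $[0,\ln4]$ we have $240J=13k_2e^{-2s}-37k_1e^{-s}<0$, and $J\le0$ afterwards as well. Since $\int J=-k_1/10$, we get
$$|a_1|\le0.1224R+\bar\omega .$$
The formula for $y(\ln9)$, with $\int J_9=40k_2-8k_1$, then gives $|a_2|\le0.0145R+\bar\omega$.

Let $S=|a_1|+|a_2|$. Then $\bar\omega\le0.081S$, so $S\le0.137R+0.162S$ and therefore $S<R/6$. This contradicts $R\le6S$. Hence $\tau\le\ln9<2.2$. ∎

The reported precision $6.1$ can thus be lowered to $2.2$ without any partition, but no partition lowers it to $1.1$. The proof does not use the matrix inequalities of [4].

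## V. Conclusions and Future Work

For observable, tightly tuned $\mathcal L_2$-based loops, the precision of timing abstractions has a floor that neither a finer partition nor a smaller positive disturbance bound removes, as soon as $n>2m$. Over all designs, the optimal relative precision is $\kappa_{\lfloor(n-1)/m\rfloor}$. The optimal precision is asymptotic to $2Ln/(m\Lambda)$ as $n/m\to\infty$. To do better in this regime one must change the TM, for instance by imposing a maximal inter-sample time as suggested in [4].

Three questions remain. We have not estimated $\beta_0$, which may be very close to $1$ for plants of high order. Our bounds are worst-case over the sampled state, as in [4], and do not say how often an execution visits the ambiguous states. Finally, the second-order terms in Theorem 2 do not match.

## Appendix

**Lemma 4:** For each unit vector $x$, choose $0<t^-<\tau(x,0)$ and $t^+\le\kappa t^-$ such that $|e_x(t^+)|_M>|x|_N$. On $[0,t^-]$ we have $|e_x|_M<|x|_N$. Both strict inequalities persist for all states in a neighborhood of $x$ and all admissible disturbances, provided that $W$ is small. On that neighborhood, $\tau\in[t^-,t^+]$.

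Choose a finite subcover of the unit sphere, and $W$ small enough for all its members. Partition $\mathbb R^n$ into finitely many polyhedral cones whose traces on the sphere have diameter below a Lebesgue number of the subcover. Give each cone the interval of a neighborhood that contains its trace. Since $\tau(cx,c\omega)=\tau(x,\omega)$ for $c>0$, this is a timing abstraction. ∎

**Lemma 5:** Take a controllable single-input pair $(A_i,B_i)$ with $\chi_{A_i}=\chi_i$. The equation $(A_i+aI)X+X(A_i+aI)^T=B_iB_i^T$ has a solution $X\succ0$. Change coordinates so that $X=aI$.

Let $A$ and $B$ be block diagonal with these blocks, so that $BB^T=a(A+A^T+2aI)$. Then $P=I/a$ and $E=\gamma aI$ satisfy (2), and $A_c=A-BB^T/a=-A^T-2aI$. Observability follows from the note after Definition 1.

The transfer function from $u_i$ to $y_i=(K\xi+u)_i$ is $\det(zI+A_i^T+2aI)/\chi_i(z)$. Its numerator equals $|\chi_i(-2a)|$ at $z=0$. Since $u_i$ is constant, (5) follows. ∎

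**Lemma 6:** Suppose not. After a change of sign, $Y(\sigma)=1$ for some $0<\sigma<\sigma_1$. The function $g=Y-p$ satisfies $g(0)=0$, $g(\sigma)>0$ and $(-1)^jg(\sigma_j)\ge0$ for all $j$. The weights of a divided difference alternate in sign, so
$$(-1)^k\,g[0,\sigma,\sigma_1,\dots,\sigma_k]>0,\qquad 0\le k\le d .$$
Thus $(-1)^kg^{(k+1)}$ is positive somewhere, for each such $k$.

For $k=d$, this says that $(-1)^d\lambda Y^{(d)}$ is positive somewhere. Since $Y^{(d)}$ is a multiple of an exponential, $(-1)^dY^{(d)}>0$ everywhere. The constant $p^{(d)}$ has sign $(-1)^{d-1}$, so $(-1)^dg^{(d)}>0$ everywhere. This contradicts the case $k=d-1$. ∎

**Theorem 1(a):** Since $\rho\ge1$ always, we may assume $1<\kappa<\kappa_d$. Put $\sigma_0=1/\kappa\in(\sigma_1,1)$.

Let $\ell$ be the polynomial of degree $d$ that vanishes at $0,\sigma_2,\dots,\sigma_d$ and equals $1$ at $\sigma_1$. Put $q=p+\delta\ell$. Near $\sigma_2,\dots,\sigma_d$ we have $|\ell|\le1/2$. On the rest of $[\sigma_0,1]$, $|p|$ is bounded away from $1$. Hence, for a small fixed $\delta>0$,
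$$q(0)=0,\qquad q(\sigma_1)=1+\delta,\qquad\max_{[\sigma_0,1]}|q|\le1+\delta/2 .$$

Since $dm<n$, some $w\ne0$ satisfies $KA^jw=0$ for all $j<d$. By observability, there is a first $j\ge d$ with $KA^jw\ne0$. Replacing $w$ by a multiple of $A^{j-d}w$, we may assume in addition that $v=KA^dw$ is a unit vector. For $1\le k\le d$, the state $A^{d-k}w$ lies in $\ker K$, and
$$y_{A^{d-k}w}(t)=Ke^{At}A^{d-k}w=\frac{t^k}{k!}\,v+O(t^{k+1}).$$

Write $q(\sigma)=\sum_{k=1}^dq_k\sigma^k$, fix $x^\circ$ with $|Kx^\circ|=1$, and put
$$x(c)=c\,x^\circ+\sum_{k=1}^dq_k\,k!\,T^{-k}A^{d-k}w,\qquad c>0 .$$
Then $|Kx(c)|=c$. As $T\to0$, we have $y_{x(c)}(T\sigma)=q(\sigma)v+O(T)$, uniformly for $\sigma\in[0,1]$ and bounded $c$. Let $c$ decrease from $1+\max_{[0,1]}|q|$ to $1+3\delta/4$. For a small fixed $T$, this path satisfies the hypotheses of Lemma 3 with $t_1=T/\kappa$. ∎

**Theorem 1(b):** Fix $\kappa'\in(\kappa_d,\kappa)$.

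*Step 1.* We claim that some $\delta_0\in(0,1)$ has the following property. Let $T>0$, and let $y$ be a real function such that $y^{(d+1)}-y^{(d)}$ is a constant of modulus at most $\delta_0$. If $y(0)=0$ and $|y|\le1$ on $[0,T]$, then $|y(T/\kappa')|\le1-\delta_0$.

Otherwise there are such functions $y_k$, with times $T_k$ and constants $r_k\to0$, for which $Y_k(\sigma)=y_k(T_k\sigma)$ satisfies $|Y_k(1/\kappa')|\to1$. Pass to a subsequence with $T_k\to\lambda\in[0,\infty]$.

Suppose that $\lambda<\infty$. We have $Y_k^{(d+1)}-T_kY_k^{(d)}=r_kT_k^{d+1}\to0$. The solution with zero initial data tends uniformly to $0$ on $[0,1]$. The fundamental solutions converge uniformly to those of $Y^{(d+1)}=\lambda Y^{(d)}$, which are linearly independent. Since $|Y_k|\le1$, the initial data of $Y_k$ are therefore bounded. A subsequence converges uniformly to a solution $Y$ of the limit equation.

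Suppose that $\lambda=\infty$. Write $Y_k=Q_k+b_ke^{T_k(\sigma-1)}$ with $\deg Q_k\le d$. By equivalence of norms on such polynomials,
$$\max_{[0,1]}|Q_k|\le C\max_{[0,1/2]}|Q_k|\le C(1+|b_k|e^{-T_k/2}).$$
Also $|b_k|\le1+|Q_k(1)|$, so both $Q_k$ and $b_k$ are bounded. A subsequence of $Y_k$ converges on $[0,1)$ to a polynomial $Y$ of degree at most $d$.

In both cases $Y(0)=0$, $|Y|\le1$ on $[0,1]$, and $|Y(1/\kappa')|=1$. This contradicts Lemma 6.

*Step 2.* Since $m<n\le m(d+1)$, we can write $n=\sum_{i=1}^mn_i$ with $1\le n_i\le d+1$. Apply Lemma 5 with $\chi_i(z)=z^{n_i-1}(z-1)$ and with $a$ so small that $(2a)^d(1+2a)\le\delta_0$. By (5), $D^d(D-1)y_x$ is a constant vector of norm at most $\delta_0|u|$.

*Step 3.* We show that $\tau^+(x)\le\kappa'\tau(x,0)$ for all $x\neq0$ when $\eta$ is small. Suppose this fails for some $x$. Normalize $|x|_N=1$, and put $t=\tau(x,0)$. Then $|u|\le1$, and $|y_x|\le1$ on $[0,\kappa't]$. Step 1, applied to $v^Ty_x$ for each unit vector $v$, gives $|y_x(t)|\le1-\delta_0$. Since $|e_x(t)|_M=1$,
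$$\eta|e_x(t)|^2\ge\delta_0 .\tag{7}$$

If $t\le1$, then $|e_x(t)|\le C_1t|x|$, with $C_1$ depending only on the design. Also $\eta|x|^2\le2$. Hence (7) forces $t\ge t_0$ for some $t_0>0$ independent of $x$ and $\eta$. Now (4), applied on $[0,t_0]$ and on $[t-t_0,t]$, bounds $|e_x(t)|$ by a constant independent of $x$ and $\eta$. This contradicts (7) for small $\eta$. Lemma 4 completes the proof. ∎

**Lemma 7:** The map $z=2b\zeta/(1-\zeta^2)$ sends the unit disc conformally onto $\mathbb C\setminus\{is:s\in\mathbb R,\ |s|\ge b\}$. Put $w=b(1+\zeta^2)/(1-\zeta^2)$. Then $\operatorname{Re}w>0$ and
$$w^2=b^2+z^2,\qquad\zeta=\frac z{b+w},\qquad\frac{1-\zeta^2}{2b}=\frac1{b+w}.$$
Since $2(\operatorname{Re}w)^2=|w^2|+\operatorname{Re}(w^2)\ge|z^2|+\operatorname{Re}(z^2)$, we have $\operatorname{Re}w\ge|\operatorname{Re}z|$. Hence $F(\zeta)=f(z)e^{-Hw}$ is bounded by $1$.

For $|z|\le1$ we have $(\operatorname{Re}w)^2\ge\operatorname{Re}(w^2)\ge b^2-1$. Therefore $|b+w|\ge e^\theta>3$ and $|\zeta|\le|z|/3$. This applies also to the roots $\lambda_j$ of $\chi$. Their preimages $\alpha_j$ are zeros of $F$, and
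$$z-\lambda_j=\frac{2b(\zeta-\alpha_j)(1+\alpha_j\zeta)}{(1-\zeta^2)(1-\alpha_j^2)} .$$
With $r=|z|\le1$, it follows that
$$\frac{|\zeta-\alpha_j|}{|1-\bar\alpha_j\zeta|\,|z-\lambda_j|}=\frac{|1-\alpha_j^2|}{2b}\cdot\frac{|1-\zeta^2|}{|1+\alpha_j\zeta|\,|1-\bar\alpha_j\zeta|}\le e^{-\theta}\frac{1+r/9}{(1-r/9)^2}\le e^{-\theta+r/2}.$$
Also $\operatorname{Re}w\le\sqrt{b^2+r^2}\le b+r/2$. Lemma 1 now gives
$$|(f/\chi)(z)|\le\exp\big(H(b+r/2)-n\theta+nr/2\big),$$
first away from the roots and then everywhere in $|z|\le1$ by continuity. The claim follows from $\theta=bL$ and $H\le n$. ∎

**Lemma 8:** Equip continuous functions $[0,T]\to\mathbb C^m$ with the norm $\|g\|=\max_t|g(t)|$. Let $\delta>0$, and let $\mu$ be an $m\times m$ matrix of measures on $[0,T]$. Assume that each row of $\mu$ has norm at most $1/\delta$ as a functional, and that
$$\int d\mu(t)\,Ke^{At}=0 .\tag{8}$$
Put
$$\hat\mu(z)=\int e^{zt}d\mu(t),\qquad f(z)=\delta^me^{-mTz/2}\det\hat\mu(z).$$
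We first show that Lemma 7 applies to $f$, with $\chi=\chi_A$ and $H=mT/2\le n$.

Each row of $\delta e^{-Tz/2}\hat\mu(z)$ has norm at most $e^{T|\operatorname{Re}z|/2}$. Hadamard's inequality gives $|f(z)|\le e^{H|\operatorname{Re}z|}$. By (8), the function
$$\Psi(z)=\hat\mu(z)K(zI-A)^{-1}=\int d\mu(t)\,K\int_0^te^{A(t-s)}e^{zs}ds$$
is entire. For every $n\times m$ matrix $G$,
$$\det\big(\hat\mu(z)+\Psi(z)G\big)=\det\hat\mu(z)\,\frac{\chi_{A-GK}(z)}{\chi_A(z)} .\tag{9}$$
By observability, we can choose $G$ so that $\chi_{A-GK}$ and $\chi_A$ are coprime. The left side of (9) is entire, so $f/\chi_A$ is entire.

(i) Consider the finite-dimensional space of functions $g=K\xi+u$, where $\xi(0)\in\mathbb R^n$ and the constant $u\in\mathbb R^m$ are arbitrary. Let $\delta$ be the minimum of $\|g\|$ subject to $|u|=1$. We may assume $\delta>0$. Then $u$ is a well-defined linear function of $g$, with $|u|\le\|g\|/\delta$.

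Extend each coordinate of this function by the Hahn–Banach theorem. This gives a matrix measure $\mu$, with rows of norm at most $1/\delta$, such that $\int d\mu\,g=u$. (A real row keeps its norm on complex functions, as one sees by rotating the phase and taking real parts.) Taking $u=0$ gives (8). Taking $\xi(0)=0$ gives $\hat\mu(0)+\Psi(0)B=I$. By (9) with $G=B$,
$$\delta^m=|(f/\chi_A)(0)|\,|\chi_{A_c}(0)|\le|(f/\chi_A)(0)|\le\Delta^m .$$

(ii) Apply the same argument to the complex space of functions $g=e^{z_0t}v-Ke^{At}\xi_0$, with $v$ in place of $u$. We obtain (8) and $\hat\mu(z_0)=I$. Since $\operatorname{Re}z_0\le0$ and $|\chi_A(z_0)|\le e^{n|z_0|}$, Lemma 7 gives $\delta^m\le|f(z_0)|\le\Delta^me^{2n|z_0|}$. ∎

**Lemma 9:** Put $\xi_*=-A_c^{-1}Bg(0)$ and $u_*=g(0)-K\xi_*$. Then $A\xi_*+Bu_*=0$. Hence
$$-2(K\xi_*)^Tu_*=\xi_*^T(PA+A^TP)\xi_*\le|K\xi_*|^2,$$
which says that $|u_*|\le|K\xi_*+u_*|=|g(0)|$.

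The pair $(\xi-\xi_*,u-u_*)$ is a solution with output $g-g(0)$, and this output vanishes at $t=0$. So $x=\xi(0)-\xi_*$ satisfies $-Kx=u-u_*$ and $y_x=g-g(0)$. ∎

**Theorem 2(a):** Scale time so that $\Lambda=1$. We may assume that the right side of (6) is positive, so that $\nu>36$. Put
$$t_0=2\sqrt\nu,\qquad T=2L\nu-4\sqrt\nu-6,\qquad z_0=\frac{-\ln2+i\pi}{t_0}.$$
Then $2t_0<T<2\nu$ and $|z_0|<1$. Moreover $2\nu|z_0|<3.22\sqrt\nu<2b\sqrt\nu$. Both error bounds in Lemma 8 are therefore below $e^{-3b}<1/200$.

*A state that sets the threshold.* Lemmas 8(i) and 9 give a state $x^\circ$ with $|Kx^\circ|\ge0.99$ and $|y_{x^\circ}|\le0.02$ on $[0,T]$.

*A state with an early overshoot.* Take $(v,\xi_0)$ from Lemma 8(ii). Since $|\operatorname{Re}v|^2+|\operatorname{Im}v|^2=1$, we can multiply both by a complex number of modulus at most $\sqrt2$ so that
$$|\operatorname{Re}v|=\max_\varphi|\operatorname{Re}(e^{i\varphi}v)|=1.$$
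The function $\psi(t)=\operatorname{Re}(e^{z_0t}v)$ then satisfies
$$|\psi(0)|=1,\qquad\psi(t_0)=-\psi(0)/2,\qquad|\psi(t)|\le2^{-t/t_0}.$$
On $[0,T]$, it is within $0.01$ of $Ke^{At}\operatorname{Re}\xi_0$. Lemma 9 with $u=0$ gives a state $x'$ with $|Kx'|\le1.01$ and $|y_{x'}-(\psi-\psi(0))|\le0.02$ on $[0,T]$.

*The path.* For $c\in[0,4]$, put $x(c)=x'+cx^\circ$. Then $y_{x(c)}$ is within $0.1$ of $\psi-\psi(0)$ on $[0,T]$. Hence
$$\max_{[0,T]}|y_{x(c)}|\le2.1,\qquad|y_{x(c)}(t_0)|\ge1.4,\qquad\max_{[2t_0,T]}|y_{x(c)}|\le1.35 .$$
Also $|Kx(4)|\ge2.95$ and $|Kx(0)|\le1.01$. Let $c$ decrease from $4$ until $|Kx(c)|$ first equals $1.375$. This path satisfies the hypotheses of Lemma 3 with $t_1=2t_0$. Finally, $T-2t_0$ is the right side of (6). ∎

**Theorem 2(b):** Throughout, $\nu$ exceeds a sufficiently large absolute constant.

*The design.* Write $n=\sum_{i=1}^mn_i$ with $n_i\in\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$. Put $k_i=\lfloor n_i/2\rfloor$ and $k=\max_ik_i$, so that $\nu-2\le2k_i\le\nu+1$. Apply Lemma 5 with
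$$\chi_i(z)=(z^2+1)^{k_i}(z-\tfrac12)^{n_i-2k_i},\qquad(1+4a^2)^{(\nu-2)/2}=\nu .$$
Then $a\le1/4$, so $\Lambda=\sqrt{1+4a^2}=1+O(\nu^{-1}\ln\nu)$. By (5),
$$y_x(t)=c+g(t)+c'e^{t/2},\qquad(D^2+1)^kg=0,$$
where $c$ and $c'$ are constant vectors and $c_i=|\chi_i(-2a)|u_i/\chi_i(0)$. In particular, $|c|\ge\nu|u|$. The function $\tilde y(t)=2y_x(t)-y_x(t+\ln4)$ has the form $c+\tilde g(t)$, with $(D^2+1)^k\tilde g=0$.

*A kernel that extracts $c$.* Put $h=2Lk+\ln(2k)$, so that $I_{2k}(h)\ge1$ by Proposition 1. Define
$$f(z)=\frac{I_{2k}\big(h\sqrt{1+z^2}\big)}{I_{2k}(h)}\cdot\frac{\sinh z}{z}.$$
Since $I_{2k}$ is even, $f$ is entire. It satisfies $f(0)=1$, has zeros of order $k$ at $\pm i$, and is $O(e^{(h+1)|z|})$.

At $z=is$ with real $s$, the first factor has modulus at most $1$. For $|s|\le1$, this holds because $I_{2k}$ increases on $[0,h]$. For $|s|\ge1$, it follows from Proposition 1. Hence $\int|f(is)|^2ds\le\pi$.

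By Lemma 2 and the Cauchy–Schwarz inequality, $f(z)=\int_{-h-1}^{h+1}\psi(t)e^{zt}dt$ with $\int|\psi|\le\sqrt{h+1}$. The kernel $\psi$ has integral $1$ and annihilates $t^je^{\pm it}$ for $j<k$. Therefore $c=\int\psi(t)\,\tilde y(t+h+1)\,dt$.

*The deadline.* Put $T=2h+2+\ln4$. The last identity gives, for every $x$,
$$|Kx|\le\frac{3\sqrt{h+1}}{\nu}\max_{[0,T]}|y_x|\le\frac12\max_{[0,T]}|y_x| .$$
By (4), $|x|\le C_2\max_{[0,T]}|y_x|$, with $C_2$ depending only on the design. For small $\eta$, it follows that $|x|_N<\max_{[0,T]}|e_x|_M$ for all unit vectors $x$. By compactness, this persists under all admissible disturbances when $W$ is small. By homogeneity, every inter-sample time then lies in $[0,T]$. Finally, $\Lambda T\le2L\nu+O(\ln\nu)$. ∎

**Corollary 1:** Here (2) is a standard LQ Riccati equation, so it has a unique solution $P\succ0$. With $P=\alpha^{-2}X_\alpha^{-1}$ it reads
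$$AX_\alpha+X_\alpha A^T+\alpha^2X_\alpha^2=(1-\gamma^{-2})B_0B_0^T .$$
At $\alpha=0$ this is a nonsingular Lyapunov equation, with a solution $X_0\succ0$. By the implicit function theorem, $X_\alpha\to X_0$ as $\alpha\to0$.

Put $K_\alpha=B_0^TX_\alpha^{-1}$, so that $K=K_\alpha/\alpha$. The loop has the same trajectories and events as the triple $(A,B_0,K_\alpha)$ with $\eta$ replaced by $\alpha^2\eta<\alpha^2$.

The limit triple $(A,B_0,K_0)$ satisfies the matrix inequality of Lemma 9 with $P=X_0^{-1}$. Its closed-loop matrix satisfies $A_cX_0+X_0A_c^T=-(1+\gamma^{-2})B_0B_0^T$, and is therefore Hurwitz by controllability. Hence $(A,K_0)$ is observable. These are the only properties used to construct the paths in Theorems 1(a) and 2(a).

Lemma 3 transfers both bounds to $(A,B_0,K_\alpha)$ for small $\alpha$, uniformly in $\beta$. The hypotheses of that lemma remain true for a slightly larger $T$. This absorbs the difference between the pole radius at $\alpha$ and its limit. ∎
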